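# PROPER BAYES MINIMAX CONFIDENCE SETS UNDER LINEAR LOSS FOR A NORMAL MEAN WITH UNKNOWN VARIANCE, IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A set estimator of a $p$-variate normal mean, with covariance $\sigma^2I$ and $\sigma$ unknown, can be judged by the loss $k\mathrm{Vol}(C)/\sigma^p-I_\theta(C)$. For $k>(2\pi)^{-p/2}$, Casella and Hwang (1991) found a minimax set that is Bayes against a proper prior, but that set is empty. We show that a proper Bayes minimax set exists for every $0<k<(2\pi)^{-p/2}$, in every dimension and for any number of degrees of freedom. Its risk is everywhere smaller than that of the usual set, which is Student's interval when $p=1$. The prior comes from an existence argument, and gives the mean a density with narrow spikes. Among priors that give the mean a density, $k=(2\pi)^{-p/2}$ is the only value at which no proper Bayes set is minimax. Minimaxity refers throughout to this loss, and not to a fixed confidence level.

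*Key words and phrases:* Confidence sets, minimax estimation, proper Bayes rules, Student's interval, unknown variance.

## 1. Introduction

A procedure that is both minimax and Bayes against a proper prior has two justifications at once. In estimating a normal mean, such procedures are associated with high dimension: the classical constructions need at least five coordinates. Much less is known about set estimation, particularly when the variance must be estimated.

Casella and Hwang (1991) studied the loss

$$L_k(\theta,\sigma,C)=\frac{k}{\sigma^p}\mathrm{Vol}(C)-I_\theta(C),\tag{1.1}$$

where $I_\theta(C)$ indicates that $\theta\in C$. Write $k_0=(2\pi)^{-p/2}$. Each $k\in(0,k_0)$ corresponds to a confidence level, and the usual set of that level is minimax. This set is only a limit of Bayes sets. For $k>k_0$ they found a minimax set that is proper Bayes, namely the empty set. This raises a question. Is the empty set the only proper Bayes minimax set, and if not, how large must the dimension be?

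We show that no condition on the dimension is needed. For every $k\in(0,k_0)$ some proper Bayes set has uniformly smaller risk under (1.1) than the usual set, even for a univariate sample of size two. The reason is peculiar to set estimation. A proper prior must thin out as $\sigma\to0$, and this tends to make its Bayes sets too large. But prior mass placed on a set of $\theta$ values of very small measure raises the posterior price of volume, while adding almost nothing to the Bayes set. The second effect can be made to cancel the first.

For point estimation with known variance, Strawderman (1971) obtained proper Bayes minimax estimators for $p\ge5$, and Strawderman (1972) ruled out spherically symmetric ones for $p\le4$. Strawderman (1973) treated unknown variance, again for $p\ge5$. Later constructions include those of Fourdrinier, Strawderman and Wells (1998) and Bhagwat, Strawderman and George (2026). With unknown scale, Bayes improvements in low dimension are known for predictive densities and for the variance, but they use improper priors (Boisbunon and Maruyama (2014), Maruyama (2026)).

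For sets, the closest work is that of Faith (1976) and Casella and Hwang (1983), who started from Bayes sets for a linear loss with known variance and then modified them; see the survey of Casella and Hwang (2012). With known variance and $p\le2$ the usual set cannot be improved (Joshi (1969)). With unknown variance, Student's interval is generalized Bayes under (1.1) (see also Kabaila (2012)), and Leeb and Kabaila (2017) proved that the usual set is admissible in Joshi's sense for $p\le2$. Their result treats volume and coverage separately. Our set is allowed to trade one for the other, and we do not claim that it maintains the confidence level.

Section 2 shows why familiar priors fail, settles the case $k=k_0$, and introduces the spikes. Section 3 contains the construction. The risk calculations that it needs are in the Appendix.

## 2. Bayes Sets and the Price of Volume

Let $X\sim N(\theta,\sigma^2I)$ in $R^p$ and, independently, $S^2\sim(\sigma^2/\nu)\chi^2_\nu$, where $p$ and $\nu$ are positive integers. Put

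$$n=p+\nu,\qquad r=\nu^{1/2}s,\qquad q=|x-\theta|^2+r^2.$$

A procedure $C$ is a Borel set of points $(x,r,\theta)$, and two procedures are equivalent if they differ by a null set. We call $C$ *$k$-minimax* if it minimizes the supremum of the risk $R(\theta,\sigma,C)=EL_k$. For $0<k<k_0$ define $\Delta>0$ by $k=k_0e^{-n\Delta}$. By Theorem 3.3 of Casella and Hwang (1991), the usual set

$$C^0=\{q\le e^{2\Delta}r^2\}$$

is $k$-minimax. Its risk is a constant, $R_0<0$. The letters $K$ and $c$ denote positive constants that may change from line to line.

**Definition 2.1.** A *prior* is a finite nonzero measure of the form $\pi(d\theta,d\sigma)=\pi_\theta(d\sigma)\,d\theta$. A procedure is *proper Bayes* if it minimizes $\int R\,d\pi$ for some prior.

We require $\theta$ to have a density so that equivalent procedures have the same Bayes risk. Define

$$A_\pi(\theta,q)=\int\sigma^{-n}e^{-q/2\sigma^2}\pi_\theta(d\sigma),\qquad B_\pi(x,r)=k\int\sigma^{-n-p}e^{-(|x-\theta|^2+r^2)/2\sigma^2}\pi(d\theta,d\sigma).$$

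The Bayes risk is a positive multiple of $\int_C(B_\pi-A_\pi)r^{\nu-1}d\theta\,dx\,dr$, so $\{A_\pi>B_\pi\}$ is a Bayes set. We think of $B_\pi$ as the price of volume.

The Bayes set is unique up to equivalence. Indeed, $A_\pi-B_\pi$ is analytic in $(x,r)$ for almost every $\theta$. If its zero set had positive measure, it would vanish identically for two values of $\theta$. Then $B_\pi(\cdot,r)$ would be symmetric about two points, hence periodic, although it is positive and integrable.

The first theorem excludes many familiar priors, among them all those with an inverse gamma distribution for $\sigma^2$.

**Theorem 2.1.** *Let $0<k<k_0$. A Bayes set against $\pi$ is not $k$-minimax if either*

i) $E_\pi\sigma^{-n}<\infty$, *or*

ii) *$\theta$ and $\sigma$ are independent, $\theta$ has a continuous density $f$, and $E_\pi\sigma^{-\gamma}<\infty$ for some $\gamma>0$.*

**Proof.** Under i), $\int B_\pi(x,0)dx=(k/k_0)\int A_\pi(x,0)dx<\infty$, so $A_\pi(x,0)>B_\pi(x,0)$ on a set of positive measure. Hence there are $q_0>0$ and a set $F$ of positive measure, with diameter less than $(q_0/2)^{1/2}$, such that $A_\pi(\theta,q_0)>B_\pi(x,0)$ for all $\theta,x\in F$. The Bayes set contains $F$ when $x\in F$ and $r^2<q_0/2$. If $\theta$ is a density point of $F$, the risk therefore tends to infinity as $\sigma\to0$.

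Now assume ii) and not i), so that $\gamma<n$. The decreasing function $\psi(r)=E_\pi\sigma^{-n}e^{-r^2/2\sigma^2}$ is unbounded and is at most $Kr^{\gamma-n}$. We have $A_\pi=f(\theta)\psi(q^{1/2})$. Also $B_\pi\sim e^{-n\Delta}f(x)\psi(r)$ as $r\to0$, uniformly on a closed ball $U$ where $f>0$. Choose $\Delta'>\Delta$ and $d$ with $(n-\gamma)\Delta'<d<n\Delta$. Since

$$\int_0^T\log\frac{\psi(e^{-u})}{\psi(e^{\Delta'-u})}\,du\le(n-\gamma)\Delta'T+O(1),$$

the nonnegative integrand is at most $d$ on a fixed positive fraction of $[0,T]$ when $T$ is large. For such $u$, if $u$ is large, $r=e^{-u}$ and $x\in U$, the Bayes set contains the ball $\{q\le e^{2\Delta'}r^2\}$.

The measure $d\theta\,d\sigma/\sigma$ has marginal $dx\,dr/r$, and its posterior loss is minimized by $C^0$, with value $R_0$. Let $\pi'$ be its restriction to $U\times[e^{-T},1]$. Except on data of $\pi'$-marginal mass $o(T)$, the point $x$ is at least $1/T$ inside $U$ and $T^{1/2}\le-\log r\le T-T^{1/2}$. For these data, restriction does not increase $A$, and it multiplies $B$ by $1-o(1)$. Their contribution to $\int R\,d\pi'$, per unit of $dx\,dr/r$, is thus at least $R_0-o(1)$, and at least $R_0+c$ where the larger ball is included. As $L_k\ge-1$, the $\pi'$-average risk exceeds $R_0$ for large $T$. ∎

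At $k=k_0$ every prior fails. The first half of the next proof uses the method of Blyth (1951).

**Theorem 2.2.** *If $k=k_0$, every $k$-minimax procedure is equivalent to $\emptyset$, and $\emptyset$ is not proper Bayes.*

**Proof.** A minimax $C$ has risk at most zero. Fix $\sigma=1$, and let $\phi(x,\theta)$ be the probability, over $r$, that $(x,r,\theta)\in C$. Integrating the risk against $e^{-|\theta|^2/2v}$ gives

$$\iint\phi(x,\theta)\,e^{-|x|^2/2(1+v)}\,[k_0-f_v(\theta|x)]\,d\theta\,dx\le0,$$

where $f_v$ is the normal density with mean $vx/(1+v)$ and covariance $vI/(1+v)$. This density exceeds $k_0$ only on a ball of radius $O(v^{-1/2})$, and there by $O(1/v)$. So the negative part of the integrand has integral $O(1/v)$. Letting $v\to\infty$, Fatou's lemma gives $\iint\phi\,[1-e^{-|x-\theta|^2/2}]\,d\theta\,dx=0$, and $C$ is null.

If $\emptyset$ were Bayes against $\pi$, then $A_\pi(\theta,|x-\theta|^2+1)\le B_\pi(x,1)$ for almost every $\theta$ and, by continuity, every $x$. At $x=\theta$ the two sides have the same finite integral over $\theta$, so they agree almost everywhere. Their difference then has a critical point at $x=\theta$, which forces $\nabla B_\pi(\cdot,1)=0$ almost everywhere. This is impossible for a smooth, positive, integrable function. ∎

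The obstacle in Theorem 2.1 is visible in the improper measure $\sigma^{\gamma-1}d\theta\,d\sigma$, $0<\gamma<n$, for which $A/B=e^{n\Delta}(q/r^2)^{-(n-\gamma)/2}$. Its Bayes set is too large, but would be exactly $C^0$ if $B$ were multiplied by $e^{\gamma\Delta}$. The following lemma lets us increase $B$ almost without changing $A$. It is a counterpart, for priors, of the fact that adding a null set to a procedure can raise its coverage at no cost in volume (Joshi (1969)).

**Lemma 2.1.** *Let $\xi$ be a prior, and let $f_1,f_2$ be positive continuous functions of $(x,r)$. Suppose that, for every $c>0$, both $e^{-c(|x|^2+r^2)}/f_1$ and $e^{-c(|x|^2+r^2)}/(f_1f_2)$ tend to zero as $(x,r)$ leaves the compact subsets of $R^p\times(0,\infty)$. Then there is a prior $\xi'$ such that, for all $(x,r)$,*

$$|B_{\xi'}-B_\xi|\le f_1,\qquad \mathrm{Vol}\{\theta:A_{\xi'}(\theta,q)>f_1\}\le f_2.\tag{2.1}$$

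**Proof.** Write $\xi=\sum_{i\ge1}\xi_i$, where each $\xi_i$ has compact support in $R^p\times(0,\infty)$. Form $\xi_i^h$ by rounding $\theta$ to the lattice $h\mathbb Z^p$ and adding a uniform variable on $[0,h^2]^p$. As $h\to0$, these measures stay in a fixed compact set and converge weakly to $\xi_i$. Their $\theta$-marginals have densities carried by sets of volume $O(h^p)$.

Each of $B_{\xi_i}$, $B_{\xi_i^h}$ and $\int A_{\xi_i^h}d\theta$ is at most $K_ie^{-c_i(|x|^2+r^2)}$. By the hypothesis and Markov's inequality, (2.1) holds for $\xi_i$ and $\xi_i^h$, with $2^{-i}f_1$ and $2^{-i}f_2$, outside a compact set that does not depend on $h$. On that compact set it holds once $h=h_i$ is small. Take $\xi'=\sum\xi_i^{h_i}$. ∎

## 3. Proper Bayes Minimax Sets

**Theorem 3.1.** *Let $p\ge1$, $\nu\ge1$ and $0<k<k_0$. There are a proper Bayes set $C$ and a constant $c>0$ such that*

$$R(\theta,\sigma,C)\le R_0-c\,[1+\log^+(|\theta|/\sigma)]^{-2}\qquad\text{for all }\theta,\sigma.$$

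*In particular, $C$ is $k$-minimax. It is also admissible under (1.1), in that any procedure whose risk is nowhere larger is equivalent to $C$.*

For $k>k_0$, Theorem 3.5 of Casella and Hwang (1991) shows that $\emptyset$ is minimax and Bayes against a conjugate prior. With Theorems 2.2 and 3.1, this settles every $k$.

**Corollary 3.1.** *For all $p,\nu\ge1$ and $k>0$, a $k$-minimax set that is proper Bayes in the sense of Definition 2.1 exists if and only if $k\ne(2\pi)^{-p/2}$.*

We first solve a problem reduced by invariance, in which volume is priced by a larger measure than the one that rewards coverage. Lemma 2.1 will then turn the two measures into a single prior.

Write $\langle y\rangle=(1+|y|^2)^{1/2}$, $\eta=\theta/\sigma$, $\tau=\log|\eta|$, and

$$y=\frac xr,\qquad t=\frac{x-\theta}{r},\qquad u=\log|y|,\qquad z=\log\langle t\rangle,\qquad j=\log\frac{|\theta|}{|x|}=\log\frac{|y-t|}{|y|}.$$

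Thus $C^0=\{z\le\Delta\}$. Call a procedure *invariant* if it is a set of pairs $(y,t)$ unchanged by simultaneous orthogonal transformations.

Let $Z\sim N(0,I)$ and $\chi^2\sim\chi^2_n$ be independent, and put $N=k_0E(r/\sigma)^p$. Weighting by $(r/\sigma)^p$ changes the law of $r/\sigma$ to that of $\chi$. Also, $t$ has density $Ne^{-nz}$ and is independent of $q/\sigma^2\sim\chi_n^2$. The risk of an invariant procedure is therefore

$$R(\tau,C)=N\int E\left[e^{-n\Delta}1_C\!\left(\frac{\eta+Z}{\chi},t\right)-e^{-nz}1_C\!\left(t+\frac{e^z\eta}{\chi},t\right)\right]dt.\tag{3.1}$$

Let $\kappa(v)=c_n^{-1}\exp(-nv-e^{-2v}/2)$ be the density of $-\log\chi$, and let $\zeta=\log|\eta+Z|-\tau$. Let $m$ be $N$ times the product of $du$, $dt$ and the uniform distribution of $y/|y|$. Averaging (3.1) over the direction of $\eta$ gives

$$R(\tau,C)=\int_C(b_\tau-a_\tau)\,dm,\qquad a_\tau=e^{-nz-pj}\kappa(u+j-z-\tau),\qquad b_\tau=e^{-n\Delta}E\kappa(u-\tau-\zeta).$$

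Here $b_\tau$ accounts for volume and $a_\tau$ for coverage, and $\int a_\tau dm=1$.

We need an explicit procedure for comparison. For $0\le\epsilon\le1/8$ let

$$H(v)=\int\kappa(s)e^{\epsilon s}(v-s)_+^{3/2}ds.$$

Since $H$ is positive and strictly increasing, there is a unique $\rho(v)\in(0,\Delta)$ with

$$(n-\epsilon)\rho=\log H(v)-\log H(v-\Delta+\rho).\tag{3.2}$$

For $M\ge8$ put $v_y=M+\log\langle y\rangle$, $\mu(v)=M^{-3/2}e^{1-v/M}$ and $\omega=t/|t|$, and define

$$C^*=\{z\le\Delta+h(y,\omega)\},\qquad h(y,\omega)=-\rho(v_y)+\mu(v_y)\,\omega'y/\langle y\rangle.$$

The first term of $h$ reduces the radius when $|x|/r$ is small, as in the variance estimators of Stein (1964) and Brown (1968). The second is a small recentering, as in Brown (1966) and Joshi (1967).

**Lemma 3.1.** *There are $M$ and $c_1>0$ such that, for all $0\le\epsilon\le1/8$, we have $|h|\le\Delta/2$, $\rho\le\Delta/2$ on $[M,\infty)$, and*

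$$R(\tau,C^*)\le R_0-2g(\tau)\quad\text{for all }\tau,\qquad\text{where } g(\tau)=c_1(1+\tau_+)^{-2}.$$

The proof is in the Appendix. Fix this $M$. For large $T$ put $\epsilon=1/T$, $\ell=(\log T)^2$, and

$$\Lambda_0(d\tau)=(M+\tau)_+^{3/2}e^{-\epsilon\tau}d\tau,\qquad \Lambda_1(d\tau)=e^{3\tau/4}1_{\{\tau<0\}}d\tau.$$

Given a finite measure $\Gamma$ on $[-\ell,T]$, define

$$\Lambda=\Lambda_0+\Lambda_1+\Gamma,\qquad \Lambda'=\Lambda+(e^{\epsilon\Delta}-1)\Lambda_0,$$

$$a=\int a_\tau\,d\Lambda,\qquad b=\int b_\tau\,d\Lambda',\qquad \hat C=\{a>b\}.$$

The measure $\Lambda_0$ will control the risk for $\tau>T$, and $\Lambda_1$ for $\tau<-\ell$. Between them we take $\Gamma$ to be a Lagrange multiplier, as in the restricted Bayes problem of Hodges and Lehmann (1952).

**Lemma 3.2.** *The set $\{a=b\}$ is null, and $\Gamma$ can be chosen so that $R(\tau,\hat C)\le R_0-g(\tau)$ on $[-\ell,T]$, with equality $\Gamma$-almost everywhere.*

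**Proof.** The function $\kappa$ is bounded and analytic in a strip about the real axis, so $\kappa*\Lambda$ is too. For fixed $y\neq0$, therefore, $a$ is analytic in $t\ne y$ and tends to zero as $|t|\to\infty$, while $b$ is a positive constant. This proves the first claim.

Next consider

$$\Phi(\Gamma)=-\int(a-b)_+\,dm-\int(R_0-g)\,d\Gamma.$$

Under weak convergence of $\Gamma$, the functions $a$ and $b$ converge pointwise and $\int a\,dm$ converges. Since $(a-b)_+\le a$, it follows that $\Phi$ is continuous. Moreover, $-\int(a-b)_+dm\le\int_{C^*}(b-a)dm$, so by Lemma 3.1, $\Phi(\Gamma)+\int g\,d\Gamma$ is bounded above. Hence $\Phi$ attains its maximum.

The integrand $(a-b)_+$ is convex in $\Gamma$ and $\{a=b\}$ is null, so monotone convergence allows differentiation under the integral. At the maximum, the derivative in the direction of a point mass at $\tau$ gives $R(\tau,\hat C)-R_0+g(\tau)\le0$. The derivative in the direction $-\Gamma$ shows that this quantity has nonnegative $\Gamma$-integral. ∎

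We must extend this inequality to all $\tau$, with room for a perturbation. For $0<\delta\le1/8$ let

$$w=\delta\langle y\rangle^{-1/4},\qquad a^\pm=e^{\pm\delta|j|}a,\qquad b^\pm=e^{-n\Delta}\int E\big[e^{\pm\delta|\zeta|}\kappa(u-\tau-\zeta)\big]d\Lambda',$$

$$C^+=\{a^+\ge(1-2w)b^-\},\qquad C^-=\{a^->(1+w)b^+\}.$$

Let $V^+=k\sigma^{-p}E[\mathrm{Vol}(C^+)+wr^p]$, and let $P^-$ be the coverage probability of $C^-$. Both depend only on $|\eta|$.

**Lemma 3.3.** *If $T$ is large enough, $\Gamma$ is as in Lemma 3.2, and $\delta$ is then small enough, we have $V^+-P^-\le R_0-g(\tau)/2$ for all real $\tau$. At $\eta=0$ we have $V^+-1\le R_0-c_1/2$.*

This is also proved in the Appendix.

**Proof of Theorem 3.1.** Fix $T$, $\Gamma$ and $\delta$ as in Lemma 3.3, and let $G(\theta)=\min(|\theta|,1/|\theta|)^\delta$. Let $\lambda$ be the image of

$$G(\theta)|\theta|^{-p}d\theta\,\Lambda(d\tau)$$

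under $\sigma=|\theta|e^{-\tau}$, and obtain $\lambda'$ from $\Lambda'$ in the same way. Then $\lambda$ and $\xi=\lambda'-\lambda$ are priors. Write $B=B_{\lambda'}$.

We have $\sigma^{-n}e^{-q/2\sigma^2}=c_nq^{-n/2}\kappa(\log(\sigma/q^{1/2}))$. For fixed $\tau$ we also have $\log|X|=\log|\theta|+\zeta$, where the law of $\zeta$ is free of $|\theta|$. It follows that

$$A_\lambda=c_nr^{-n}|x|^{-p}G(\theta)\,a,\qquad B=c_nr^{-n}|x|^{-p}e^{-n\Delta}\int E\big[G(e^{-\zeta}x)\kappa(u-\tau-\zeta)\big]d\Lambda'.$$

With $\Psi=c_nr^{-n}|x|^{-p}G(x)$, this gives

$$\Psi a^-\le A_\lambda\le\Psi a^+,\qquad \Psi b^-\le B\le\Psi b^+.\tag{3.3}$$

We apply Lemma 2.1 with $f_1=wB$ and $f_2=wr^p$. To check its hypothesis, let $W=(|x|^2+r^2)^{1/2}$, so that $w=\delta(r/W)^{1/4}$. In the integral defining $B$, keep only the part that comes from $\Lambda_0$, with $r\le\sigma\le2r$ and $\theta$ within $r$ of $x+2rx/|x|$ (any direction will do if $x=0$). There $|\theta|$ is comparable to $W$ and $\tau\ge-\log2$. Hence

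$$B\ge c\,r^{-n}W^{-p}\min(W,1/W)^\delta\,(r/W)^{1/8}.$$

Since $\nu\ge1$, this gives $1/(f_1f_2)\le Kr^{3/8}(1+W)^n$. As $f_2\le W^p$, the hypothesis holds.

Let $\pi=\lambda+\xi'$, and take the Bayes set $C=\{A_\pi>B_\pi\}\cup\{\theta=0\}$. By (2.1) and (3.3), for $x\ne0$ and $\theta\ne0$,

$$C^-\subset C\subset C^+\cup\{A_{\xi'}>wB\},$$

and the last set has volume at most $wr^p$. The risk of $C$ is thus at most $V^+-P^-$ when $\theta\ne0$, and at most $V^+-1$ when $\theta=0$. Lemma 3.3 gives the stated bound. Admissibility follows from the uniqueness of the Bayes set. ∎

**Remark.** Theorem 3.1 is an existence result. The measure $\Gamma$ is defined by a maximization, $C$ need not be connected, and the gain in risk may be small. Theorem 2.1 does not exclude all smooth priors without spikes, and we do not know whether the spikes can be avoided.

## Appendix: Bounds on the Risk

**Proof of Lemma 3.1.** All estimates here are uniform in $\epsilon$, and constants do not depend on $M$. As $v\to\infty$, differentiation under the integral gives $(\log H)'\sim3/(2v)$ and $(\log H)''\sim-3/(2v^2)$. From (3.2) and its derivative,

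$$\rho(v)\sim\rho_0/v,\qquad \rho'(v)\sim-\rho_0/v^2,\qquad \rho_0=\frac{3\Delta}{2(n-\epsilon)}.$$

Since $n\ge2$, we have $n\rho_0/2\le0.8\Delta$. For $v\ge M$ we have $\mu(v)\le Kv^{-3/2}$ and $|\mu'(v)|\le Kv^{-5/2}$. The stated bounds on $h$ and $\rho$ follow for large $M$.

Let $\omega$ be uniform on the unit sphere and independent of $(Z,\chi)$, and put

$$v=v_\eta,\qquad Y_1=\frac{\eta+Z}{\chi},\qquad Y(z)=(e^{2z}-1)^{1/2}\omega+\frac{e^z\eta}{\chi},\qquad Y_2=Y(\Delta).$$

For $\Delta/2\le z\le2\Delta$, both $v_{Y_1}$ and $v_{Y(z)}$ are within $U=K+|\log\chi|+\log(1+|Z|)$ of $v$. Their reciprocals are therefore at most $(1+U)/v$. Inside expectations we allow $O(\cdot)$ to contain powers of $1+U$, which has all moments.

On this range $|dY/dz|\le K\langle Y\rangle$, so the derivative of $h(Y(z),\omega)$ in $z$ is at most $Kv_{Y(z)}^{-3/2}<1$ in absolute value. The condition $z\le\Delta+h(Y(z),\omega)$ thus reads $z\le\Delta+h_2$, where $h_2=h(Y_2,\omega)+O(v^{-5/2})$. Put $h_1=h(Y_1,\omega)$ and write $dt=\psi(z)\,dz\,d\omega$. By (3.1),

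$$R(\tau,C^*)-R_0=Ne^{-n\Delta}E\left[\int_0^{h_1}\psi(\Delta+s)\,ds-\int_0^{h_2}e^{-ns}\psi(\Delta+s)\,ds\right].$$

Both $h_1$ and $h_2$ equal $-\rho(v)+O(v^{-3/2})$. With $c_2=Ne^{-n\Delta}\psi(\Delta)$, Taylor expansion gives

$$R(\tau,C^*)-R_0=c_2\left[E(h_1-h_2)+\tfrac n2\rho(v)^2\right]+O(v^{-5/2}).$$

Let $J(\eta)=E[\omega'Y_2/\langle Y_2\rangle]$. The corresponding expectation for $Y_1$ is zero. Since $y/\langle y\rangle$ is the gradient of a strictly convex function, pairing $\omega$ with $-\omega$ shows that the continuous function $J$ is positive. Apply the mean value theorem to $\rho$ and $\mu$ on the event $U\le v^{1/2}$, whose complement contributes $O(v^{-3})$. This gives

$$\frac{v^2}{c_2}\,[R(\tau,C^*)-R_0]\le-\rho_0\big[E(v_{Y_2}-v_{Y_1})-0.8\Delta\big]-v^2\mu(v)J(\eta)+o(1)$$

as $M\to\infty$, uniformly in $\eta$.

The expectation $E(v_{Y_2}-v_{Y_1})$ is bounded and free of $M$, and it tends to $\Delta$ as $|\eta|\to\infty$. It therefore exceeds $0.9\Delta$ outside a fixed ball. Inside that ball, $v^2\mu(v)J(\eta)\ge cM^{1/2}$. So for large $M$ the right side is at most a negative constant. ∎

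From now on $M$ is fixed and $T$ is large. Constants do not depend on $T$ or $\delta$, except that $K_T$ and $c_T$ may depend on $T$. Let

$$\bar a=\int a_\tau\,d\Lambda_0,\qquad \bar b=e^{\epsilon\Delta}\int b_\tau\,d\Lambda_0.$$

**Lemma A1.** *For all real $\tau$, all $v>0$ and $0\le\delta\le1/8$,*

$$\int_{|u-\tau_+|>v}(a_\tau+1_{C^*}b_\tau)\,dm\le Ke^{-v/2},\tag{A.1}$$

$$a_\tau1_{\{|t|\le|y|/2\}}+b_\tau\le Ke^{-|u-\tau_+|/2}\qquad(u\ge0),\tag{A.2}$$

$$b_\tau\le Ke^{-|u_+-\tau_+|/2}\,\bar b\qquad(u\le T),\tag{A.3}$$

$$\big|E[e^{\pm\delta|\zeta|}\kappa(u-\tau-\zeta)]-\kappa(u-\tau)\big|\le Ke^{-(u+\tau)/4},\tag{A.4}$$

$$a_\tau\le Ke^{-\tau/2}|y|^p\,|y-t|^{1/2-p}\,\langle t\rangle^{-n-1/2}.\tag{A.5}$$

**Proof.** We use $\kappa(v)+|\kappa'(v)|\le Ke^{-|v|/2}$ and $E|\eta+Z|^{\pm1/2}\le Ke^{\pm\tau_+/2}$. These give (A.5), and $b_\tau\le Ke^{-|u-\tau_+|/2}$ for all $u$. They also give (A.2), since $|j|\le\log2$ when $|t|\le|y|/2$. Under $a_\tau dm$, the variable $u$ is distributed as $\log|\eta+Z|-\log\chi_\nu$. So $Ee^{|u-\tau_+|/2}\le K$, and (A.1) follows.

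For $0\le u\le T$, restricting to $u\le\tau\le u+1$ and $|Z|\le1/2$ shows that $\bar b\ge c$. For $u<0$, the ratio $b_\tau/|y|^p$ is a constant multiple of the spherical average of $E[\chi^pe^{-|\chi y-\eta|^2/2}]$. This is at most $Ke^{-\tau_+/2}$, and is at least $c$ when $0\le\tau\le1$. Thus (A.3) holds.

By the mean value theorem, the left side of (A.4) is at most $Ke^{-|u-\tau|/4}E(e^{|\zeta|/2}-1)$. Finally,

$$E(e^{|\zeta|/2}-1)\le E\big[|Z|^{1/2}(|\eta|^{-1/2}+|\eta+Z|^{-1/2})\big]\le Ke^{-\tau/2}.\quad∎$$

The next lemma says that $C^*$ is nearly optimal for $\bar a$ and $\bar b$. For $u\ge0$ define

$$\beta(u)=e^{-(n-\epsilon)\Delta-\epsilon u}H(M+u),\qquad Q=e^{-(n-\epsilon)(z-\Delta)}\frac{H(M+u-z)}{H(M+u)},\qquad d(u)=\Delta-\rho(M+u).$$

Then $\beta(u)$ is comparable to $(1+u)^{3/2}e^{-\epsilon u}$, and $Q\le Ke^{-z}$. By (3.2), $Q=1$ at $z=d(u)$. Since $\partial\log Q/\partial z\le-1$,

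$$Q-1\text{ has the sign of }d(u)-z,\qquad |Q-1|\ge\tfrac12\min(1,|z-d(u)|).\tag{A.6}$$

The boundary of $C^*$ lies at $z=d(u)+O(e^{-u/M})$. For a set $F$, let $\mathcal E_F(C)$ be the $m$-integral of $|\bar a-\bar b|$ over the part of $F$ where $C$ and $\{\bar a>\bar b\}$ differ. We omit $F$ when it is the whole space.

**Lemma A2.** *For $u\ge0$, uniformly in $t$,*

$$\bar b/\beta=1+O(e^{-u/8}),\qquad \bar a/\beta=Q+O(e^{-u}).\tag{A.7}$$

*Moreover, $\mathcal E(C^*)\le K$ and $\mathcal E_{\{u>v\}}(C^*)\le Ke^{-v/(2M)}$ for $v\ge0$.*

**Proof.** We have $(\kappa*\Lambda_0)(u)=e^{-\epsilon u}H(M+u)$, so the first relation follows from (A.4).

If $|t|\le|y|/2$, then $|j|\le2e^{z-u}$, and both $u-z$ and $u+j-z$ are at least $-1$. On $[-1,\infty)$ the function $\log(\kappa*\Lambda_0)$ has a bounded derivative. So $\bar a/\beta=Q[1+O(e^{z-u})]=Q+O(e^{-u})$. If $|t|>|y|/2$, the bound $(\kappa*\Lambda_0)(v)\le Ke^{pv}$ gives $\bar a\le Ke^{-nu}$. Then both $\bar a/\beta$ and $Q$ are $O(e^{-u})$.

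By (A.6) and (A.7), for $u$ beyond some constant, $C^*$ and $\{\bar a>\bar b\}$ differ only where $|z-d(u)|\le Ke^{-u/M}$. There $|\bar a-\bar b|\le K\beta$. The remaining values of $u$ contribute at most $K$, by (A.1). Integration gives the last two claims. ∎

The main step is to show that $\Gamma$ has almost no mass near $T$. Call a quantity *negligible* if it is $O(T^{-i})$ for every $i$. For example, $e^{-\ell/2}$ is negligible.

**Lemma A3.** *The measure $\Gamma$ of Lemma 3.2 has mass at most $KT^2$, and $\Gamma[T/2,T]$ is negligible.*

**Proof.** For a set $F$ let $D(\tau)=\int_F(1_{\hat C}-1_{C^*})(b_\tau-a_\tau)\,dm$. Since $(1_{\hat C}-1_{C^*})(b-a)\le0$ pointwise,

$$\mathcal E_F(\hat C)+\int D\,d(\Lambda_1+\Gamma)\le\mathcal E_F(C^*).\tag{A.8}$$

First let $F$ be the whole space. Then $D\ge-1$ everywhere and, by Lemmas 3.1 and 3.2, $D\ge g(T)$ holds $\Gamma$-almost everywhere. Hence $\mathcal E(\hat C)\le K$ and $\Gamma$ has mass at most $KT^2$. It follows that $\Lambda$ and $\Lambda'$ have mass at most $KT^{5/2}$, and that

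$$\int_{\hat C}\bar b\,dm\le\int a\,dm\le KT^{5/2}.\tag{A.9}$$

Now fix $1/4\le\gamma<\gamma'\le1/2$, on which constants may depend. The interval $[\gamma T,\gamma'T]$ contains at least $cT/\ell$ disjoint intervals of length $4\ell$. One of them, with center $v$ and with $\Omega=\{|u-v|<2\ell\}$, satisfies both

$$\mathcal E_\Omega(\hat C)\le K\ell/T\qquad\text{and}\qquad \Gamma(v-\ell,v+\ell)\le K(\ell/T)\,\Gamma[\gamma T,T].$$

Consider the part of $\Omega$ where $|z-d(u)|>T^{-5/4}$. By (A.6) and (A.7), $C^*$ agrees there with $\{\bar a>\bar b\}$, and $|\bar a-\bar b|\ge cT^{3/2}T^{-5/4}$. Therefore

$$m\big(\Omega\cap(\hat C\triangle C^*)\big)\le K\ell T^{-5/4}+KT^{-1/4}\mathcal E_\Omega(\hat C)\le K\ell T^{-5/4}.\tag{A.10}$$

Take $F=\{u>v\}$. Up to uniformly negligible terms, the following lower bounds hold.

i) If $\tau\le v-\ell$, then $D\ge0$, by (A.1).

ii) If $|\tau-v|<\ell$, then $D\ge-K\ell T^{-5/4}$. The negative contribution from outside $\Omega$ is controlled by (A.1). That from $|t|>|y|/2$ is at most $P(|t|>e^v/2)$. The rest is bounded by (A.2) and (A.10).

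iii) For $\Gamma$-almost every $\tau\ge v+\ell$, we have $D\ge g(T)$. Indeed,

$$D\ge R(\tau,\hat C)-R(\tau,C^*)-\int_{u\le v}(a_\tau+1_{\hat C}b_\tau)\,dm,$$

and the integral is negligible by (A.1), (A.3) and (A.9).

The right side of (A.8) is negligible by Lemma A2. Since $g(T)\ge cT^{-2}$, we obtain

$$\Gamma[\gamma'T,T]\le K\ell^2T^{-1/4}\,\Gamma[\gamma T,T]+\text{a negligible term}.$$

Apply this successively to $i$ equal subintervals of $[1/4,1/2]$, starting from the bound $KT^2$. As $i$ is arbitrary, $\Gamma[T/2,T]$ is negligible. ∎

**Proof of Lemma 3.3.** The term of $V^+$ that contains $w$ is at most $K\delta e^{-\tau_+/4}$. We first examine $C^\pm$ in two ranges of the data.

Let $u\ge3T/4$. Lemma A3 gives

$$\int e^{-|u-\tau_+|/2}d(\Lambda_1+\Gamma)\le Ku^{-3}\beta(u),\qquad \int(e^{-\tau/4}+e^{-\tau/2})\,d\Lambda'\le KT^2e^{\ell/2}.$$

With (A.4), these show that $b^\pm/\beta=1+O(u^{-3})$. With (A.2), (A.7) and $|j|\le2e^{z-u}$, they show that $a^\pm/\beta=Q+O(u^{-3})$ when $|t|\le|y|/2$. Substituting $t=|y|t'$ in (A.5) gives

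$$\int_{|t|>|y|/2}a^+dt\le KT^2e^{\ell/2}e^{-\nu u}\le Ku^{-3}\beta(u).$$

By (A.6) and Markov's inequality, we conclude that

$$\mathrm{Vol}\{t:(y,t)\in C^\pm\triangle C^*\}\le Ku^{-3}\qquad(u\ge3T/4).\tag{A.11}$$

Next let $u\le3T/4$. By (A.5), $\int a^+dt\le K_T|y|^{p-\delta}$. Restricting to $0\le\tau\le1$ and $|y|\le|\eta+Z|\le2|y|$ shows that $b^-\ge c_T|y|^{p+\delta}$. So the $t$-sections of $C^+$ have volume at most $K_T|y|^{-2\delta}$. As $\bar b\le K_T|y|^p$, the integral of $\bar b$ over $C^+\cap\{u\le3T/4\}$ is finite.

As $\delta\downarrow0$, the set $C^+$ decreases and $C^-$ increases to $\hat C$, up to null sets. By (A.9), for small $\delta$,

$$\int_{C^+\cap\{u\le3T/4\}}\bar b\,dm\le KT^{5/2}.\tag{A.12}$$

There are now three ranges of the parameter.

*Case $\tau>T$.* We have

$$V^+-P^--R(\tau,C^*)\le\int_{C^+\setminus C^*}b_\tau\,dm+\int_{C^*\setminus C^-}a_\tau\,dm+K\delta e^{-\tau/4}.$$

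The region $u\ge3T/4$ contributes $O(\tau^{-3})$, by (A.2) and (A.11). The rest contributes $O(T^{5/2}e^{-\tau/8})$, by (A.1), (A.3) and (A.12). For large $T$ the total is less than $g(\tau)$, and Lemma 3.1 gives the result.

*Case $-\ell\le\tau\le T$.* The supremum of $a_\tau$ over this range is $m$-integrable, because that of $\kappa(\cdot-\tau)$ is integrable. The supremum of $b_\tau$ is integrable over $C^+$, by (A.2), (A.3), (A.11) and (A.12). By dominated convergence, $V^+-P^-\to R(\tau,\hat C)$ uniformly as $\delta\to0$. For small $\delta$, Lemma 3.2 then gives

$$V^+-P^-\le R_0-\tfrac34g(\tau).\tag{A.13}$$

*Case $\tau<-\ell$, or $\eta=0$.* For some function $f\ge0$,

$$V^+=Ef(|\eta+Z|)=e^{-|\eta|^2/2}E[f(|Z|)\cosh(\eta'Z)].$$

Thus $e^{|\eta|^2/2}V^+$ increases with $|\eta|$. Using (A.13) at $\tau=-\ell$, we get $V^+\le1+R_0-5c_1/8$ for large $T$. This settles $\eta=0$, and it remains to show that $P^-\ge1-c_1/8$ for $\tau<-\ell$.

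Under the sampling distribution, $u+j-z=\tau-\log\chi$, where $\chi^2=q/\sigma^2$. There is a constant $L$ such that, for every $\tau\le0$, the variables $|u|$, $z$ and $|\log\chi|$ are all at most $L$ with probability at least $1-c_1/8$. On this event $|j-\tau|\le3L$, and $\Lambda_1$ alone gives

$$a^-\ge c\,e^{(p-3/4-\delta)|\tau|}\ge c\,e^{\ell/8}.$$

On the other hand, $b^+\le K\int Ee^{\delta|\zeta|}d\Lambda'\le KT^{5/2}$ for small $\delta$, by dominated convergence. Since $\ell=(\log T)^2$, the event is contained in $C^-$ when $T$ is large. ∎

## References

Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22-42.

Boisbunon, A. and Maruyama, Y. (2014). Inadmissibility of the best equivariant predictive density in the unknown variance case. *Biometrika* **101**, 733-740.

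Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37**, 1087-1136.

Brown, L. D. (1968). Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters. *Ann. Math. Statist.* **39**, 29-48.

Casella, G. and Hwang, J. T. (1983). Empirical Bayes confidence sets for the mean of a multivariate normal distribution. *J. Amer. Statist. Assoc.* **78**, 688-698.

Casella, G. and Hwang, J. T. (1991). Evaluating confidence sets using loss functions. *Statistica Sinica* **1**, 159-173.

Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence procedures. *Statist. Sci.* **27**, 51-60.

Faith, R. E. (1976). Minimax Bayes point and set estimators of a multivariate normal mean. Technical Report 66, University of Michigan.

Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26**, 660-671.

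Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23**, 396-407.

Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. *Ann. Math. Statist.* **38**, 1868-1875.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* **40**, 1042-1067.

Kabaila, P. (2012). Note on a paradox in decision-theoretic interval estimation. arXiv:1205.5074.

Leeb, H. and Kabaila, P. (2017). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: the unknown variance case. *J. Roy. Statist. Soc. Ser. B* **79**, 801-813.

Maruyama, Y. (2026). Minimax simple Bayes estimators of a normal variance. arXiv:2603.00553.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* **16**, 155-160.

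Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42**, 385-388.

Strawderman, W. E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1**, 51-55.

Strawderman, W. E. (1973). Proper Bayes minimax estimators of the multivariate normal mean vector for the case of common unknown variances. *Ann. Statist.* **1**, 1189-1194.
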